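\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\FW}{\mathbb{FW}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Plift}{P_{\mathrm{lift}}}
\newcommand{\Faff}{F_{\mathrm{aff}}}
\newcommand{\Ffw}{F_{\mathrm{fw}}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\title{Face Identification by One Linear Program for Binary Programs:
A Sharp Comparison with Factor-Width Partial Facial Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial facial reduction (FR) simplifies a semidefinite program through a
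sequence of restricted auxiliary problems. For relaxations of programs in $n$
binary variables, Hu, Smith, and Xu showed that a linear program (LP) with
$2^k\binom nk$ inequalities identifies a face that retains all feasible binary
lifts and lies inside the face from one step of factor-width-$k$ partial FR.
We strengthen this comparison and determine its cost. For $k\le n/2$, the same
conclusion holds with $4k^{3/2}\binom nk$ inequalities. The corresponding LP
of level $k+1$ gives, in one solve, a face inside the face from \emph{any
number} of steps. Among extended formulations chosen independently of the
instance, the optimal sizes for these two tasks are $\Theta(n^k)$ and
$\Theta(n^{k+1})$ for fixed $k$. They are $\binom nk^{1+o(1)}$ and
$\binom n{k+1}^{1+o(1)}$ uniformly for $2\le k\le n/2-1$. For fixed $k$, every
such formulation of size $o(n^{k+1})$ must be applied $\Omega(n)$ times on some
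instance.
\end{abstract}

\section{Introduction}

The feasible matrices of a semidefinite programming (SDP) relaxation of a
binary program often share a nullspace. Facial reduction (FR) removes this
nullspace in steps, each of which calls for an exposing matrix \cite{BW}.
Partial FR looks for these matrices in a cheaper cone \cite{PP}, such as the
cone of matrices of factor width at most $k$ \cite{BCPT}. The steps are then
simpler, but there may be many of them. With $k=2$, a problem in $n$ binary
variables can require $n$ steps even when full FR requires two \cite{HX}.

Hu, Smith, and Xu \cite{HSX} replace a factor-width step by a linear program
(LP). They use a polyhedron with $2^k\binom nk$ inequalities from the
reformulation-linearization technique (RLT), which depends only on $n$ and $k$.
Its intersection with the equations of the SDP determines a face $\Faff$ of the
positive semidefinite cone. Their main result \cite[Theorem~3.1]{HSX} is
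\begin{equation}\label{eq:chain}
\Plift\subseteq\Faff\subseteq\Ffw,
\end{equation}
where $\Plift$ consists of the lifts of the feasible binary points and $\Ffw$
is the face obtained in one factor-width-$k$ step. They match each further step
by adding face equations and solving another LP.

We ask whether the later LPs are needed, and how small the polyhedron can be.
Let $\sigma_1(n,k)$ be the least number of inequalities in an extended
formulation, chosen before the instance, for which \eqref{eq:chain} always
holds. Define $\sigma_\infty(n,k)$ in the same way, with $\Ffw$ now the face
obtained after arbitrarily many steps. In this notation, the result of
\cite{HSX} is $\sigma_1(n,k)\le2^k\binom nk$. For $2\le k\le n/2-1$ we prove
\begin{equation}\label{eq:bounds}
\begin{aligned}
\max\{e^{-1}2^{-k},\,2^{-o(n)}\}\tbinom nk
&\le\sigma_1(n,k)\le4k^{3/2}\tbinom nk,\\
\tfrac1{14}2^{-k}\tbinom{n-k-1}{k+1}
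&\le\sigma_\infty(n,k)\le4(k+1)^{3/2}\tbinom n{k+1}.
\end{aligned}
\end{equation}
For example, at $k=n/3$ the formulation in \cite{HSX} has about $2.38^n$
inequalities and matches one step. Ours has about $1.89^n$ inequalities and
matches all steps, and its exponential rate is optimal even for one step.

\paragraph{Contributions.}
We give (i) a single LP whose face satisfies \eqref{eq:chain} for an entire run
of factor-width-$k$ partial FR; (ii) a formulation in which the factor $2^k$ is
replaced by $O(k^{3/2})$, with no enlargement of the face; (iii) lower bounds
that determine $\sigma_1$ and $\sigma_\infty$ up to a constant factor for fixed
$k$, and their logarithms asymptotically for all $2\le k\le n/2-1$; and (iv) a
threshold theorem: for fixed $k$, one LP of size $O(n^{k+1})$ suffices, whereas
every LP of smaller order, including that of \cite{HSX}, needs $\Omega(n)$
rounds.

\paragraph{Related work.}
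The rule that turns a polyhedron into a face is that of \cite{HSX}, which
builds on Affine FR \cite{HY}. The local inequalities are classical
\cite{SA,Laurent}. Our upper bounds combine the sum-of-nonnegative-terms
argument of \cite{HSX} with standard covering designs \cite{ES,Lovasz}. Most of
the work lies in the lower bounds. These use the slack functions of Yannakakis
\cite{Yannakakis} and the unique-disjointness pattern of \cite{FMPTW,BFPS}.
General comparisons of LPs with the Sherali--Adams hierarchy \cite{CLRS,KMR}
lose a constant factor in the exponent, so they do not distinguish $n^k$ from
$n^{k+1}$. The bound $e^{-1}2^{-k}\binom nk$ follows from the counting argument
of Kaibel and Weltge \cite{KW}. For $\sigma_\infty$ we extend their inequality
to fractional powers and add an entropy estimate. Their count is essentially
tight for covering the full unique-disjointness matrix \cite{Sergeev}, and for
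large $k$ we use a different method. It tests a nonnegative factorization
against Gaussian linear forms, in the spirit of lower bounds for gap Hamming
distance \cite{Sherstov}. It also uses a fingerprint argument of
Kleitman--Winston type \cite{KlWi} and an additive-energy bound
\cite{DGIM,Kovac}.

\paragraph{Organization.}
Section~\ref{sec:prel} fixes the setting. Section~\ref{sec:upper} constructs
the polyhedra and proves the comparison. Section~\ref{sec:rounds} bounds the
size and the number of rounds from below. Section~\ref{sec:large} treats large
factor widths and collects the resulting asymptotics.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

Let $[n]=\{1,\ldots,n\}$. Vectors in $\R^{n+1}$ and symmetric matrices in
$\Sym^{n+1}$ are indexed by $0,\ldots,n$, with unit vectors $e_0,\ldots,e_n$.
For $L\subseteq\Sym^{n+1}$, the set $L^\perp$ consists of the matrices with
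zero trace inner product against all of $L$. A subspace $\V\subseteq\R^{n+1}$
defines the face
\[
F(\V):=\{Y\succeq0:\range(Y)\subseteq\V\},
\]
and $F(\V)\subseteq F(\V')$ if and only if $\V\subseteq\V'$. We write $\Ent$
for Shannon entropy in bits and $\mathsf H$ for the binary entropy function.

The lift of $x\in\{0,1\}^n$ is $Y^x:=(1,x^T)^T(1,x^T)$. An \emph{instance}
consists of a nonempty set $P\subseteq\{0,1\}^n$ and an affine subspace
$L\subseteq\Sym^{n+1}$ containing $\Plift:=\{Y^x:x\in P\}$. Its SDP relaxation
is $L\cap\Sym^{n+1}_+$. Throughout, $2\le k\le n$.

\subsection{Partial facial reduction}

The cone $\FW_k^{n+1}$ consists of the finite sums of matrices $gg^T$ in which
$g$ has at most $k$ nonzero entries. A \emph{run of length $d$} is a sequence
$W_1,\ldots,W_d$ with
\begin{equation}\label{eq:run}
W_i\in L_{i-1}^\perp\cap\FW_k^{n+1},\qquad
L_0:=L,\qquad L_i:=\{Y\in L_{i-1}:YW_i=0\}.
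\end{equation}
Its face is $\Ffw:=F(\ker W_1\cap\cdots\cap\ker W_d)$. This is partial FR in
the original coordinates, with faces imposed by equations as in
\cite[Section~4]{HSX}.

Partial FR in reduced coordinates depends on the chosen basis \cite{HX}.
Definition \eqref{eq:run} covers every substitution $Y=VRV^T$ in which some set
of rows of $V$ forms a nonsingular diagonal matrix $D$ of the same order as
$R$. Indeed, if $\widehat W$ is a reduced exposing matrix of factor width at
most $k$, then padding $D^{-1}\widehat WD^{-1}$ with zeros gives
$W\in\FW_k^{n+1}$ with $V^TWV=\widehat W$. Echelon bases and the
disjoint-support bases of \cite{HX} have this form. We make no claim for
arbitrary bases.

\subsection{Polyhedral relaxations and their faces}

A \emph{polyhedral relaxation} is a polyhedron $Q\subseteq\Sym^{n+1}$ that
contains $Y^x$ for every $x\in\{0,1\}^n$. Its \emph{size} is the least number
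of inequalities in a system of linear equations and inequalities whose solution
set has $Q$ as an affine image. Put
\[
\V_Q(L):=\spn\{Ye_0:Y\in L\cap Q\},\qquad F_Q(L):=F(\V_Q(L)).
\]
One LP finds the implicit equalities of an extended formulation of $L\cap Q$
\cite[Section~3.2]{HY}, after which $\V_Q(L)$ is obtained by linear algebra.
The iteration of \cite{HSX}, applied to $Q$, is
\begin{equation}\label{eq:iter}
\V^{(0)}:=\R^{n+1},\qquad
\V^{(i)}:=\V_Q\bigl(\{Y\in L:\range(Y)\subseteq\V^{(i-1)}\}\bigr).
\end{equation}
We call each application a \emph{round}.

Let $\sigma_1(n,k)$ be the least size of a polyhedral relaxation $Q$ such that
$F_Q(L)\subseteq\Ffw$ for every instance and every run of length one. Let
$\sigma_\infty(n,k)$ be the least size when runs of every length are allowed.

\section{Face identification by one linear program}\label{sec:upper}

Let $2\le t\le n$. A \emph{$t$-covering} is a family $\U$ of subsets of $[n]$,
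called blocks, such that every $t$-element set lies in a block. Introduce a
variable $y_I$ for every set $I$ contained in a block. Let $K_\U$ be defined by
\begin{equation}\label{eq:rlt}
p_{U,J}(y):=\sum_{J\subseteq I\subseteq U}(-1)^{|I\setminus J|}y_I\ge0,
\qquad U\in\U,\quad J\subseteq U.
\end{equation}
M\"obius inversion gives
\[
M_U(y):=(y_{I\cup I'})_{I,I'\subseteq U}
=\sum_{J\subseteq U}p_{U,J}(y)\,\zeta_J\zeta_J^T,
\]
where $(\zeta_J)_I$ is one if $I\subseteq J$ and zero otherwise. The $\zeta_J$
form a basis, so \eqref{eq:rlt} says exactly that every $M_U(y)$ is positive
semidefinite \cite{Laurent}. Let $M_1(y)\in\Sym^{n+1}$ have entries
$y_{I\cup I'}$ for $|I|,|I'|\le1$, with $\emptyset$ as index $0$, and set
$Q_\U:=M_1(K_\U)$.

For binary $x$, the vector $y_I=\prod_{i\in I}x_i$ lies in $K_\U$. Hence $Q_\U$
is a polyhedral relaxation, of size at most $\sum_{U\in\U}2^{|U|}$. When $\U$
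consists of all $k$-element sets, $F_{Q_\U}(L)$ is the face $\Faff$ of
\cite{HSX}. Larger blocks cost more individually, but far fewer are needed.

\begin{lem}[Small coverings]\label{lem:cover}
For $2\le t\le n/2$, a $t$-covering with
$\sum_{U\in\U}2^{|U|}\le4t^{3/2}\binom nt$ can be constructed in time
polynomial in $\binom nt$.
\end{lem}

\begin{proof}
Use blocks of cardinality $2t$. Giving each of them weight $1/\binom{n-t}{t}$
covers the $t$-element sets fractionally, with total weight
$\binom nt/\binom{2t}t$. When each available set covers at most $\Delta$
elements, the greedy algorithm returns a cover at most $1+\ln\Delta$ times as
large as any fractional cover \cite{Lovasz}. Here $\Delta=\binom{2t}t$ and
$4^t/(2\sqrt t)\le\Delta\le4^t$. Therefore
\[
4^t|\U|\le2\sqrt t\,(1+t\ln4)\tbinom nt\le4t^{3/2}\tbinom nt.
\]
There are $\binom n{2t}\le\binom nt^2$ candidate blocks, which gives the time
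bound.
\end{proof}

One may always use instead the covering by all $t$-element sets, of size
$2^t\binom nt$, or the single block $[n]$, of size $2^n$.

\begin{thm}[Comparison with an entire run]\label{thm:upper}
Let $\U$ be a $t$-covering with $t\ge k$. For every instance,
\[
\Plift\subseteq F_{Q_\U}(L)\subseteq\Faff\cap\Ffw,
\]
where $\Ffw$ is the face of
\begin{enumerate}
\item[(a)] any run of length one, if $t=k$;
\item[(b)] any run of any length, if $t\ge k+1$.
\end{enumerate}
In particular, $\sigma_1(n,k)\le4k^{3/2}\binom nk$ for $k\le n/2$, and
$\sigma_\infty(n,k)\le4(k+1)^{3/2}\binom n{k+1}$ for $k+1\le n/2$.
\end{thm}

\begin{proof}
For $x\in P$ we have $Y^x\in L\cap Q_\U$, and $Y^xe_0$ spans the range of
$Y^x$. This gives the first inclusion. Every $k$-element set lies in a block,
so its moment matrix is a principal submatrix of some $M_U(y)$. Thus $Q_\U$ is
contained in the relaxation of \cite{HSX}, and $F_{Q_\U}(L)\subseteq\Faff$.

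Fix $Y\in L\cap Q_\U$. For each block $U$, the principal submatrix of $Y$ on
$\{0\}\cup U$ is positive semidefinite. If $g$ has at most $k$ nonzero entries,
its support lies in such an index set. Hence $g^TYg\ge0$. If $g^TYg=0$, then
$(Yg)_j=0$ for every $j$ that lies in a common set $\{0\}\cup U$ with the
support of $g$. This always includes $j=0$. When $t\ge k+1$, it includes every
$j$.

Now suppose that $Y\in L_{i-1}$, and write $W_i=\sum_\ell g_\ell g_\ell^T$ with
each $g_\ell$ having at most $k$ nonzero entries. Then
\[
0=\langle W_i,Y\rangle=\sum_\ell g_\ell^TYg_\ell,
\]
so every term vanishes. Taking $i=1$ gives $W_1Ye_0=0$, which proves (a). If
$t\ge k+1$, we obtain $Yg_\ell=0$ for every $\ell$, and therefore $Y\in L_i$.
By induction, $Y\in L_d$. Thus $Ye_0\in\ker W_i$ for all $i$, which proves (b).
The size bounds follow from Lemma~\ref{lem:cover}.
\end{proof}

If $k+1\le n/2$ and $2^k\ge4n\sqrt{k+1}$, the LP in (b) has fewer inequalities
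than the one-step LP of \cite{HSX}. As in that paper, the identified face may
exclude fractional points of the SDP relaxation.

\begin{ex}[A second step missed at level $k$]
Let $n=4$, $k=2$, and $P=\{x:x_1=x_2,\ x_4=0\}$. Define $L$ by $Y_{00}=1$,
$Y_{ii}=Y_{0i}$ for $i\in[4]$, and
\[
Y_{11}=Y_{12}=Y_{22},\qquad Y_{44}=Y_{13}-Y_{23}.
\]
The matrices $(e_1-e_2)(e_1-e_2)^T$ and $e_4e_4^T$ form a run, so every
$3$-covering detects $x_4=0$. The polyhedron of \cite{HSX} does not detect it
in one round. It contains the point of $L$ with $Y_{0i}=\frac12$ for $i\in[4]$,
$Y_{12}=Y_{13}=\frac12$, $Y_{23}=0$, and $Y_{i4}=\frac14$ for $i\in[3]$.
\end{ex}

\section{Lower bounds on size and on the number of rounds}\label{sec:rounds}

All instances constructed below have $L\subseteq\mathcal E$, where
\[
\mathcal E:=\{Y:Y_{00}=1,\ Y_{ii}=Y_{0i}\text{ for }i\in[n]\}
\]
is the affine hull of the binary lifts. Intersecting $Q$ with $\mathcal E$ does
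not increase its size and does not change $L\cap Q$. We therefore assume
$Q\subseteq\mathcal E$ from now on.

For a function $q$ of degree at most two on $\{0,1\}^n$, define $Y[q]$ by
substituting $Y_{00}$, $Y_{0i}$, and $Y_{ij}$ for $1$, $x_i$, and $x_ix_j$ in
its multilinear expansion. Then $Y^x[q]=q(x)$, and this identifies such
functions with the affine functions on $\mathcal E$. We identify a linear form
$g$ in $x$ with its coefficient vector in $\R^{n+1}$, whose entry $0$ is zero.
On $\spn\mathcal E$ we have $Y[g^2]=g^TYg$ and $Y[x_jg]=(Yg)_j$.

\subsection{Slack functions and a counting inequality}

Let $Q$ have size $s$. Write
$Q=\{T(w):w\in\mathcal Z,\ b_i(w)\ge0\text{ for }i\in[s]\}$, where $\mathcal Z$
is an affine space and $T,b_1,\ldots,b_s$ are affine. For each binary $x$, fix
a feasible $w_x$ with $T(w_x)=Y^x$, and put $f_i(x):=b_i(w_x)\ge0$. Define
\[
I(q):=\{i\in[s]:f_i(x)=0\text{ whenever }q(x)=0\}.
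\]

\begin{lem}[Certificates from slack functions]\label{lem:slack}
Let $q$ and $h$ have degree at most two, and let $q$ have a binary zero.
\begin{enumerate}
\item[(a)] If $Y[q]\ge0$ on $Q$, then $q$ is a nonnegative combination of the
$f_i$ with $i\in I(q)$.
\item[(b)] If $Y[h]=0$ for all $Y\in Q$ with $Y[q]=0$, then $h$ is a linear
combination of $q$ and the $f_i$ with $i\in I(q)$.
\end{enumerate}
\end{lem}

\begin{proof}
In (a), Farkas' lemma gives $q=\lambda_0+\sum_i\lambda_if_i$ with nonnegative
coefficients. Evaluation at the zeros of $q$ shows that $\lambda_0=0$ and that
$\lambda_i=0$ for $i\notin I(q)$.

For (b), let $G$ be the polyhedron of feasible $w$ with $T(w)[q]=0$. It
contains $w_x$ for every zero $x$ of $q$. Hence $G$ is nonempty, and every
$b_i$ that vanishes on $G$ has $i\in I(q)$. These $b_i$ and $T(\cdot)[q]$
define the affine hull of $G$ within $\mathcal Z$. Since $T(\cdot)[h]$ vanishes
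on that hull, it is a linear combination of them on $\mathcal Z$. Evaluate this
identity at the points $w_x$.
\end{proof}

\begin{lem}[Sparse squares must be valid]\label{lem:valid}
Suppose that $F_Q(L)\subseteq\Ffw$ for all instances and all runs of length
one. Then $Y[g^2]\ge0$ on $Q$ for every linear form $g$ with exactly $k$
nonzero coefficients.
\end{lem}

\begin{proof}
Take $L=\{Y\in\mathcal E:Y[g^2]=0\}$, $P=\{x:g(x)=0\}\ni0$, and $W_1=gg^T$. The
hypothesis gives $Y[g]=0$ on $L\cap Q$. The polyhedron $Q$ is full-dimensional
in $\mathcal E$, and $Y[g^2]$ is positive at some binary lift. If it were also
negative somewhere on $Q$, the hyperplane $L$ would meet the relative interior
of $Q$. Then $Y[g]$ would vanish on all of $L$, and $g$ would be a multiple of
$g^2$ on $\{0,1\}^n$. This is impossible, since $g$ has degree one and $g^2$
has degree two.
\end{proof}

For a family $\mathcal B$ of subsets of $[n]$ and $S\subseteq[n]$, put
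\[
p_S(\mathcal B):=2^{-(n-|S|)}\,|\{X\in\mathcal B:X\cap S=\emptyset\}|.
\]
The case $\theta=1$ of the next lemma is due to Kaibel and Weltge \cite{KW},
and the proof refines their induction.

\begin{lem}[Fractional-power counting]\label{lem:kw}
Let $0<\theta\le1$ and $\lambda=1-2^{-\theta}$. If $\mathcal A$ and
$\mathcal B$ are families of subsets of $[n]$ with $|S\cap X|\ne1$ for all
$S\in\mathcal A$ and $X\in\mathcal B$, then
\[
\sum_{S\in\mathcal A}\lambda^{|S|}p_S(\mathcal B)^\theta\le1.
\]
\end{lem}

\begin{proof}
We use induction on $n$; the case $n=0$ is clear. Let $\mathcal A_0$ consist of
the members of $\mathcal A$ that avoid $n$, and let $\mathcal A_1$ consist of
the others with $n$ deleted. Define $\mathcal B_0$ and $\mathcal B_1$ likewise.
The pairs $(\mathcal A_0,\mathcal B_0\cup\mathcal B_1)$ and
$(\mathcal A_0\cup\mathcal A_1,\mathcal B_0)$ satisfy the hypothesis on
$[n-1]$. For $S\subseteq[n-1]$, let $a=p_S(\mathcal B_0)$,
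$b=p_S(\mathcal B_1)$, and $u=p_S(\mathcal B_0\cup\mathcal B_1)\ge\max\{a,b\}$,
all computed on $[n-1]$. We claim that
\begin{equation}\label{eq:local}
\mathbf 1_{S\in\mathcal A_0}\Bigl(\frac{a+b}2\Bigr)^\theta
+\lambda\mathbf 1_{S\in\mathcal A_1}a^\theta
\le(1-\lambda)\mathbf 1_{S\in\mathcal A_0}u^\theta
+\lambda\mathbf 1_{S\in\mathcal A_0\cup\mathcal A_1}a^\theta.
\end{equation}
If $S\in\mathcal A_1$, then $b=0$, since otherwise a member of $\mathcal B$
would meet $S\cup\{n\}$ only in $n$. In this case \eqref{eq:local} follows from
$(a/2)^\theta\le(1-\lambda)u^\theta$.

Suppose that $S\in\mathcal A_0\setminus\mathcal A_1$. The function
$v\mapsto(1+v^{1/\theta})^\theta$ is convex, so it is at most $1+(2^\theta-1)v$
on $[0,1]$. Taking $v=(a/u)^\theta$ when $u>0$ gives
$((a+u)/2)^\theta\le(1-\lambda)u^\theta+\lambda a^\theta$, which also holds
when $u=0$. This proves the claim.

Multiply \eqref{eq:local} by $\lambda^{|S|}$ and sum over $S$. The left side
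becomes the sum in the lemma. By induction, the right side is at most
$(1-\lambda)+\lambda=1$.
\end{proof}

\begin{prop}[One column versus the whole matrix]\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(a)] $\sigma_1(n,k)\ge e^{-1}2^{-k}\binom nk$.
\item[(b)] Let $Q$ have size less than $\frac1{14}2^{-k}\binom n{k+1}$. Then
there are a linear form $g$ with coefficients $\pm1$ of both signs on a
$k$-element support $S$, an index $j\in[n]\setminus S$, and a matrix $Y\in Q$
such that $Y[g^2]=0<Y[x_jg]$.
\end{enumerate}
\end{prop}

\begin{proof}
Put each element of $[n]$ in a set $N$ independently with probability $1/k$. A
given $k$-element set meets $N$ exactly once with probability
$(1-1/k)^{k-1}\ge1/e$. We may therefore fix $N$ so that
\[
\mathcal S:=\{S\subseteq[n]:|S|=k,\ |S\cap N|=1\}
\quad\text{satisfies}\quad|\mathcal S|\ge e^{-1}\tbinom nk.
\]
For binary $x$, let $\bar x:=\{i\notin N:x_i=1\}\cup\{i\in N:x_i=0\}$. For
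$S\in\mathcal S$, define
\[
g_S(x):=\sum_{i\in S\setminus N}x_i-\sum_{i\in S\cap N}x_i=|S\cap\bar x|-1,
\qquad I_S:=I(g_S^2).
\]
The set $C_S:=\{x:S\cap\bar x=\emptyset\}$ is a subcube of dimension $n-k$ on
which $g_S=-1$. Let $p_{S,i}$ be the fraction of $C_S$ on which $f_i>0$. Apply
Lemma~\ref{lem:kw} to $\{S\in\mathcal S:i\in I_S\}$ and $\{\bar x:f_i(x)>0\}$,
and sum over $i$. This gives
\begin{equation}\label{eq:sum}
\sum_{S\in\mathcal S}\sum_{i\in I_S}p_{S,i}^\theta\le s\,(1-2^{-\theta})^{-k},
\qquad0<\theta\le1.
\end{equation}

For (a), let $Q$ satisfy the one-step comparison. By Lemmas~\ref{lem:valid}
and~\ref{lem:slack}(a), at every point of $C_S$ some $f_i$ with $i\in I_S$ is
positive. Thus $\sum_{i\in I_S}p_{S,i}\ge1$, and \eqref{eq:sum} with $\theta=1$
gives $|\mathcal S|\le2^ks$.

Suppose that the conclusion of (b) fails, and apply this to both $g_S$ and
$-g_S$. By Lemma~\ref{lem:slack}(b), for every $j\notin S$ the function
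$x_jg_S$ is a linear combination of $g_S^2$ and the $f_i$ with $i\in I_S$. On
$C_S$, therefore, $x$ is an affine function of $(f_i(x))_{i\in I_S}$.

Let $X$ be uniform on $C_S$, and let $J:=\{i\in I_S:f_i(X)>0\}$. Given $J$, the
point $X$ lies in a fixed affine subspace of dimension at most $|J|$. Such a
subspace contains at most $2^{|J|}$ binary points, because some $|J|$ or fewer
coordinates determine its elements. Hence
\begin{align*}
n-k=\Ent(X)&\le\Ent(J)+\E|J|
\le\sum_{i\in I_S}\bigl(\mathsf H(p_{S,i})+p_{S,i}\bigr)\\
&\le\sum_{i\in I_S}p_{S,i}\log_2\frac{2e}{p_{S,i}}
\le\frac{5k}4\sum_{i\in I_S}p_{S,i}^{1-1/k}.
\end{align*}
The last step uses $\ln u\le(k/e)u^{1/k}$ and $\sqrt{2e}/(e\ln2)<5/4$.

Take $\theta=1-1/k$. Since $2^{1/k}\le1+1/k$, we have
$1-2^{-\theta}\ge(1-1/k)/2$, and so $(1-2^{-\theta})^{-k}\le4\cdot2^k$. Now
\eqref{eq:sum} gives
\[
e^{-1}(k+1)\tbinom n{k+1}=e^{-1}(n-k)\tbinom nk\le5k\,2^ks.
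\]
Since $5e<14$, this contradicts the assumed bound on $s$.
\end{proof}

\subsection{Iterative face identification with small polyhedra}

Part (b) shows that a small polyhedron can force $g^TYg=0$ without forcing
$Yg=0$. We now arrange for this failure to recur in every round.

\begin{thm}[Size versus rounds]\label{thm:rounds}
Let $r\ge1$, and let $Q$ be a polyhedral relaxation of size less than
\[
\frac1{14}\,2^{-k}\binom{n-r(k+1)}{k+1},\qquad n\ge(r+1)(k+1).
\]
There are an instance with integer data and a run of length $r+1$ for which the
iteration \eqref{eq:iter} satisfies $F(\V^{(r)})\not\subseteq\Ffw$. In
particular,
$\sigma_\infty(n,k)\ge\frac1{14}2^{-k}\binom{n-k-1}{k+1}$ for $n\ge2k+2$.
\end{thm}

\begin{proof}
We choose disjoint sets $B_1,\ldots,B_{r+1}\subseteq[n]$ of cardinality $k+1$
in turn. Let $\mathcal X_i$ be the subspace of vectors in $\R^{n+1}$ that
vanish on $B_1\cup\cdots\cup B_i$, with $\mathcal X_0=\R^{n+1}$. The matrices
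of $Q$ with range in $\mathcal X_{i-1}$ form a polyhedral relaxation in the
remaining variables, of size at most that of $Q$. At least $n-r(k+1)$ variables
remain. Proposition~\ref{prop:lower}(b) therefore supplies a form $g_i$ with
support $S_i$, an index $j_i\notin S_i$, and $Y_i\in Q$ such that
\[
\range(Y_i)\subseteq\mathcal X_{i-1},\qquad
Y_i[g_i^2]=0<Y_i[h_i],\qquad h_i:=x_{j_i}g_i.
\]
Set $B_i:=S_i\cup\{j_i\}$. For a positive integer $c$ to be chosen, let $L$
consist of the $Y\in\mathcal E$ satisfying
\begin{equation}\label{eq:hard}
Y[g_1^2]=0,\qquad Y[g_{\ell+1}^2]=c\,Y[h_\ell]\quad(\ell=1,\ldots,r).
\end{equation}
Let $P:=\{x:Y^x\in L\}$, which contains $0$. The matrices
$W_\ell=g_\ell g_\ell^T$ form a run, because $Yg_\ell=0$ implies $Y[h_\ell]=0$.

We show by induction that $\mathcal X_i\subseteq\V^{(i)}$ for $0\le i\le r$.
This proves the theorem, since $g_{r+1}\in\mathcal X_r$ and
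$g_{r+1}\notin\ker W_{r+1}$. The case $i=0$ is trivial, so fix $1\le i\le r$.

Let $\mathcal C$ be the cone generated by the lifts of the binary points that
vanish on $B_1\cup\cdots\cup B_i$. Their sum $Z_0$ lies in the relative
interior of $\mathcal C$. For $\ell>i$, let $u_\ell$ be a binary point with
exactly two ones, one at $j_\ell$ and one where $g_\ell$ has coefficient $+1$.
Then $g_\ell(u_\ell)=h_\ell(u_\ell)=1$, and the functions belonging to other
sets $B_{\ell'}$ vanish at $u_\ell$. Put $Y':=Y_i+Z_0$ and define
\[
t_i:=0,\qquad
t_{\ell+1}:=c\,(Y'[h_\ell]+t_\ell)-Y'[g_{\ell+1}^2]\quad(\ell=i,\ldots,r).
\]
Each $t_{\ell+1}$ is a polynomial in $c$ with leading coefficient
$Y'[h_i]=Y_i[h_i]>0$. Choose $c$ so large that all these numbers are positive,
for every $i$.

The matrix $Y^*:=Y'+\sum_{\ell>i}t_\ell Y^{u_\ell}$ satisfies \eqref{eq:hard}.
The equations with $\ell\ge i$ hold by the recursion. In the others both sides
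vanish, by the choice of $Y_i$ and $\mathcal C$. Moreover, $Y^*-Y_i$ lies in
the relative interior of $\mathcal C$.

Let $Z\in\spn\mathcal C$ satisfy \eqref{eq:hard}. For all sufficiently small
$|\tau|$, we have $Y^*+\tau Z\in Y_i+\mathcal C$. Dividing this matrix by its
$(0,0)$ entry gives a convex combination of $Y_i$ and binary lifts. The result
lies in $L\cap Q$ and has range in $\mathcal X_{i-1}\subseteq\V^{(i-1)}$. Hence
$(Y^*+\tau Z)e_0\in\V^{(i)}$, and so $Ze_0\in\V^{(i)}$.

It remains to see that $Ze_0$ can be any vector of $\mathcal X_i$. The space
$\spn\mathcal C$ consists of all symmetric matrices with range in
$\mathcal X_i$ and $Z_{jj}=Z_{0j}$ for $j\in[n]$. Prescribe $Ze_0$. Only the
equations with $\ell\ge i$ are not automatic. The equation with index $\ell$
can be met by adjusting an entry $Z_{ab}$ with distinct $a,b\in S_{\ell+1}$,
and that entry occurs in no other equation. This completes the induction.
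\end{proof}

\begin{cor}[Threshold at order $n^{k+1}$]\label{cor:threshold}
For fixed $k\ge2$ there is $c_k>0$ such that, for large $n$, every polyhedral
relaxation of size at most $c_kn^{k+1}$ needs more than
$\lfloor n/(2k+2)\rfloor$ rounds to reach a face inside $\Ffw$ for some
instance and run. A relaxation of size $O(n^{k+1})$ always reaches such a face
in one round.
\end{cor}

\begin{proof}
Use Theorem~\ref{thm:rounds} with $r=\lfloor n/(2k+2)\rfloor$, and
Theorem~\ref{thm:upper}(b).
\end{proof}

\section{Optimal size for large factor widths}\label{sec:large}

When $k$ is proportional to $n$, Proposition~\ref{prop:lower}(a) is
exponentially smaller than the upper bound. We close this gap using squares of
Gaussian linear forms. We first show that a slack function has few concentrated
marginals. We then show that slack functions without such concentration cannot
reproduce the behavior of a square near its zero set.

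\subsection{Concentrated marginals}

Let $f:\{0,1\}^n\to[0,1]$ have mean $\mu>0$, and let $\nu$ be the probability
measure proportional to $f$. Call $S\subseteq[n]$ \emph{$\beta$-concentrated}
for $f$ if $\nu(x_S=u)>2^{-\beta n}$ for some $u\in\{0,1\}^S$.

\begin{lem}[Few concentrated sets]\label{lem:container}
For every $\gamma>0$ there is $\beta>0$ such that every such $f$ has at most
$2^{\gamma n}/\mu$ sets that are $\beta$-concentrated.
\end{lem}

\begin{proof}
Choose $0<\delta<1/2$ with $2\mathsf H(\delta)+\delta+\delta^2\le\gamma$, and
put $\beta=\delta^2$. Let $S$ be concentrated at $u$. Starting from
$R=\emptyset$, add an index $i\in S$ to $R$ whenever
$\nu(x_i=u_i\mid x_R=u_R)\le1-\delta$, until none remains. Then
\[
2^{-\beta n}<\nu(x_R=u_R)\le(1-\delta)^{|R|}\le2^{-\delta|R|},
\]
so $|R|\le\delta n$. There are at most $2^{(\mathsf H(\delta)+\delta)n}$
possible pairs $(R,u_R)$.

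Such a pair determines the set $T$ of coordinates that take one value with
conditional probability greater than $1-\delta$, and $S\subseteq T$. The
conditional measure has atoms at most $2^{\beta n}/(\mu2^n)$. Its entropy is
thus at least $n-\beta n-\log_2(1/\mu)$. By subadditivity, its entropy is at
most $n-|T|+\mathsf H(\delta)n$. Hence $T$ has at most
$2^{(\beta+\mathsf H(\delta))n}/\mu$ subsets. Multiplying the two counts proves
the lemma.
\end{proof}

\subsection{A Gaussian test function}

We use the following result of Kova\v c \cite[Corollary~2]{Kovac}, which
completes work in \cite{DGIM}. For $m\ge1$ and $A\subseteq\{0,1\}^d$, the
equation $x^1+\cdots+x^m=x^{m+1}+\cdots+x^{2m}$ in $\mathbb Z^d$ has at most
$|A|^{p_m}$ solutions in $A^{2m}$, where $p_m:=\log_2\binom{2m}m$.

For $\nu:\{0,1\}^d\to[0,\alpha]$ of total mass at most one, let $E_m(\nu)$ be
the sum of $\prod_j\nu(x^j)$ over the solutions of this equation. The quantity
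$E_m(\nu)^{1/(2m)}$ is the $L^{2m}$ norm of the Fourier transform of $\nu$ on
the torus. Write $\nu=\int_0^\alpha\mathbf 1_{A_t}\,dt$ with $A_t=\{\nu>t\}$.
The inequalities of Minkowski and H\"older give
\begin{equation}\label{eq:energy}
E_m(\nu)\le\Bigl(\int_0^\alpha|A_t|^{p_m/(2m)}\,dt\Bigr)^{2m}
\le\alpha^{2m-p_m}.
\end{equation}
By Stirling's formula, $2m-p_m\to\infty$.

Let $\varphi$ be the standard normal density, and put
\[
\epsilon:=2^{-n^{2/3}},\qquad
\varphi_\epsilon(u):=\epsilon^{-1}\varphi(u/\epsilon),\qquad
\psi:=\varphi_\epsilon''-\epsilon^{-2}\varphi_\epsilon.
\]
Thus $\psi(\epsilon z)=\epsilon^{-3}(z^2-2)\varphi(z)$, and
\begin{equation}\label{eq:psi}
|\psi(u)|\le\epsilon^{-3},\qquad|u^2\psi(u)|\le\epsilon^{-1},\qquad
\int_\R u^2\psi(u)\,du=1.
\end{equation}

\begin{lem}[Diffuse measures pass the test]\label{lem:test}
Fix $\beta>0$, and let $n$ be sufficiently large. Let $k\le n$, and let $\nu$
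be a probability measure on $\{0,1\}^k$ with atoms at most $2^{-\beta n}$. For
a standard Gaussian vector $a\in\R^k$,
\[
\Pr\Bigl(\sum_x\nu(x)\psi(a^Tx)>n^{-5}\Bigr)\le2^{-2n}.
\]
\end{lem}

\begin{proof}
For a prefix $v\in\{0,1\}^j$ with $0\le j\le k$, define
\[
\rho_v(t):=\sum_{w\in\{0,1\}^{\{j+1,\ldots,k\}}}
\nu(v,w)\,\varphi_\epsilon\Bigl(t+\sum_{i>j}a_iw_i\Bigr),
\qquad D_v:=\rho_v''-\epsilon^{-2}\rho_v.
\]
These functions depend only on $a_{j+1},\ldots,a_k$, and $\rho_v\ge0$. The sum
in the lemma equals $D_\emptyset(0)$. Put $b:=\lceil\sqrt n\rceil$ and
$\tau:=2^{-2b}$.

\emph{Step 1: smoothness.} Call $v$ smooth if $\sup_t|\rho_v'''(t)|\le n^4$.
With $\Phi(\omega):=\sum_w\nu(v,w)\exp(\mathrm i\omega\sum_{i>j}a_iw_i)$,
Fourier inversion gives
\[
\sup_t|\rho_v'''(t)|\le\frac1{2\pi}\int_\R
|\omega|^3|\Phi(\omega)|e^{-\epsilon^2\omega^2/2}\,d\omega.
\]
The range $|\omega|\le n$ contributes at most $n^4/2$. Let $\xi$ be the
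contribution of the remaining range.

Fix $m$, depending only on $\beta$, with $\beta(2m-p_m)\ge5$. Expand
$|\Phi(\omega)|^{2m}$ and use $\E\exp(\mathrm i\omega a^Tz)=e^{-\omega^2\|z\|^2/2}$
for integer vectors $z$. The terms with $z=0$ are bounded by \eqref{eq:energy},
so
\[
\E|\Phi(\omega)|^{2m}\le2^{-5n}+e^{-n^2/2}\qquad(|\omega|>n).
\]
Since $\int_\R|\omega|^3e^{-\epsilon^2\omega^2/2}d\omega=4\epsilon^{-4}$,
Minkowski's inequality yields
\[
\E\xi^{2m}\le\epsilon^{-8m}(2^{-5n}+e^{-n^2/2})\le2^{-4n}.
\]
By Markov's inequality, $\xi\le1$, and hence $v$ is smooth, with probability at
least $1-2^{-4n}$.

\emph{Step 2: $D_v$ is positive only on a small set.} Let
$T_v:=\{t\in[-n^2,n^2]:D_v(t)>\tau\}$ if $v$ is smooth, and $T_v:=\emptyset$
otherwise. Suppose that $t<t'$ lie in $T_v$ and $t'-t\le\tau/(2n^4)$. Put
$M:=\max\{\rho_v''(t),\rho_v''(t')\}$. Then $M>\tau$, and $\rho_v<\epsilon^2M$
at both endpoints. Smoothness gives $\rho_v''\ge M/2$ on $[t,t']$. Therefore
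\[
0\le\rho_v\Bigl(\frac{t+t'}2\Bigr)<\epsilon^2M-\frac{M(t'-t)^2}{16},
\]
and $t'-t<4\epsilon$. It follows that $T_v$ is covered by $4n^6/\tau$ intervals
of length $4\epsilon$.

For $v$ of length $j<k$, with extensions $v0$ and $v1$, consider the event
\[
\mathcal G_v:=\{a_{j+1}\in T_{v1}-T_{v0}\}.
\]
The difference set is determined by $a_{j+2},\ldots,a_k$. Its Lebesgue measure
is at most $8\epsilon(4n^6/\tau)^2\le\sqrt\epsilon$. Thus $\mathcal G_v$
depends only on $a_{j+1},\ldots,a_k$ and has conditional probability at most
$\sqrt\epsilon$ given $a_{j+2},\ldots,a_k$. For $b$ prefixes of distinct
lengths, the probability that all their events occur is at most
$\epsilon^{b/2}$, as one sees by integrating out $a_1,a_2,\ldots$ in order.

There are at most $4^n$ ways to select a point of $\{0,1\}^k$ and $b$ of its
proper prefixes. Outside an event of probability at most
\[
2^{n+1}2^{-4n}+2ne^{-n^2/2}+4^n\epsilon^{b/2}\le2^{-2n},
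\]
the following therefore hold: every prefix is smooth, $\|a\|_\infty\le n$, and
every point has fewer than $b$ proper prefixes $v$ for which $\mathcal G_v$
occurs.

\emph{Step 3: descent.} Fix $a$ with these three properties. For $v$ of length
$j$, put $t_v:=\sum_{i\le j}a_iv_i$ and $d_v:=D_v(t_v)$. Then $|t_v|\le n^2$,
and $d_v=d_{v0}+d_{v1}$ for $j<k$. Suppose that $d_\emptyset>n^{-5}$. Starting
at the empty prefix, repeatedly pass to the extension with the larger value of
$d$.

If both extensions of $v$ have value greater than $\tau$, then $t_v\in T_{v0}$
and $t_v+a_{j+1}\in T_{v1}$, so $\mathcal G_v$ occurs. This happens fewer than
$b$ times, and each time the value is at worst halved. Every other step lowers
the value by at most $\tau$. We therefore reach a point $x\in\{0,1\}^k$ with
\[
d_x\ge2^{-b}n^{-5}-n\tau\ge\tau.
\]
However, $d_x=\nu(x)\psi(a^Tx)\le2^{-\beta n}\epsilon^{-3}<\tau$ for large $n$.
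This contradiction shows that $D_\emptyset(0)=d_\emptyset\le n^{-5}$.
\end{proof}

\subsection{The optimal size}

\begin{thm}[Lower bound for large widths]\label{thm:large}
For every $\gamma>0$ and all sufficiently large $n$,
\[
\sigma_1(n,k)\ge2^{-\gamma n}\binom nk\qquad\text{for all }2\le k\le n/2.
\]
\end{thm}

\begin{proof}
Suppose that $Q$ satisfies the one-step comparison and has size
$s<2^{-\gamma n}\binom nk$. Discard its zero slack functions and scale the
others to have maximum one. Let $\mu_i$ be the mean of $f_i$, and let $\nu_i$
be the probability measure proportional to $f_i$. Take $\beta$ from
Lemma~\ref{lem:container}, applied with $\gamma/2$.

Let $J_S$ be the set of $i$ for which $S$ is $\beta$-concentrated for $f_i$.
Then $\sum_{|S|=k}\sum_{i\in J_S}\mu_i\le s\,2^{\gamma n/2}$. Hence some
$k$-element set $S$ satisfies
\begin{equation}\label{eq:heavy}
\sum_{i\in J_S}\mu_i\le2^{-\gamma n/2}.
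\end{equation}
Let $a\in\R^n$ be standard Gaussian on $S$ and zero elsewhere, and define
\[
\Psi(a):=2^{-n}\sum_{x\in\{0,1\}^n}(a^Tx)^2\psi(a^Tx).
\]

Apply Lemma~\ref{lem:test} to the marginals on $S$ of the $\nu_i$ with
$i\notin J_S$. Since $s\le2^n$, with probability at least $1-2^{1-n}$ the
vector $a$ has exactly $k$ nonzero entries, satisfies $\|a\|_\infty\le n$, and
has $\sum_x\nu_i(x)\psi(a^Tx)\le n^{-5}$ for every $i\notin J_S$.

For such $a$, Lemmas~\ref{lem:valid} and~\ref{lem:slack}(a) give
$(a^Tx)^2=\sum_i\lambda_if_i(x)$ with $\lambda_i\ge0$. The left side is at most
$n^4$, so $\lambda_i\le n^4$ and $\sum_i\lambda_i\mu_i\le n^4$. By
\eqref{eq:psi} and \eqref{eq:heavy},
\[
\Psi(a)=\sum_i\lambda_i\mu_i\sum_x\nu_i(x)\psi(a^Tx)
\le n^{-1}+n^4\epsilon^{-3}2^{-\gamma n/2}\le2/n.
\]
For all $a$ we have $|\Psi(a)|\le\epsilon^{-1}$. Consequently,
$\E\Psi(a)\le3/n$ for large $n$.

On the other hand, if $x_S\ne0$, then $a^Tx$ is a centered Gaussian with
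variance $\varsigma^2\in[1,n]$. Thus
\[
\E\bigl[(a^Tx)^2\psi(a^Tx)\bigr]
=\frac1{\varsigma\sqrt{2\pi}}\int_\R
z^2(z^2-2)\varphi(z)e^{-\epsilon^2z^2/(2\varsigma^2)}\,dz
=\frac{1+O(\epsilon^2)}{\varsigma\sqrt{2\pi}}.
\]
At least three quarters of the binary points have $x_S\ne0$, and the others
contribute zero. Hence $\E\Psi(a)\ge1/(4\sqrt n)$, a contradiction for large
$n$.
\end{proof}

This completes the proof of \eqref{eq:bounds}.

\begin{cor}[Optimal size of face identification]\label{cor:optimal}
For fixed $k\ge2$,
\[
\sigma_1(n,k)=\Theta(n^k),\qquad\sigma_\infty(n,k)=\Theta(n^{k+1}).
\]
As $n\to\infty$, uniformly for $2\le k\le n/2-1$,
\[
\sigma_1(n,k)=\binom nk^{1+o(1)},\qquad
\sigma_\infty(n,k)=\binom n{k+1}^{1+o(1)}.
\]
\end{cor}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:upper},
Proposition~\ref{prop:lower}(a), and Theorem~\ref{thm:rounds}. For the second,
it suffices to consider sequences $k=k(n)$. After passing to a subsequence, $k$
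is constant or tends to infinity. The constant case is the first assertion.

If $k\to\infty$, then $\log n=o(\log\binom nk)$. The upper bounds in
Theorem~\ref{thm:upper} and the number $\binom n{k+1}$ are then all
$\binom nk^{1+o(1)}$. Since $\sigma_\infty\ge\sigma_1$, it remains to bound
$\sigma_1$ from below. Pass to a further subsequence on which $k/n$ converges.
If the limit is zero, then $k=o(\log\binom nk)$, and
Proposition~\ref{prop:lower}(a) applies. Otherwise $\log\binom nk=\Omega(n)$,
and Theorem~\ref{thm:large} applies.
\end{proof}

\section{Conclusion}

The comparison of \cite{HSX} extends from one step of factor-width-$k$ partial
FR to a whole run, with a single LP solve. Covering designs also replace the
factor $2^k$ in the number of inequalities by $O(k^{3/2})$. The resulting sizes
are optimal up to a constant factor for fixed $k$, and optimal in the exponent
for all $2\le k\le n/2-1$. For fixed $k$, a relaxation of smaller order than
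$n^{k+1}$ needs linearly many rounds in the worst case.

The lower bounds concern polyhedra fixed before the instance is known, and they
do not restrict methods that choose inequalities from the data. When $n$ is
much larger than $k$, a factor exponential in $k$ remains between the upper and
lower bounds in \eqref{eq:bounds}. We have not determined this factor.

\end{document}
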